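# Manifold Regression with Quantized Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold regression describes a non-one-to-one (noto) relation by writing the input and the output as smooth functions of a hidden state. If both functions are unknown and the noise distribution is unspecified, the manifold is in general not identifiable. This paper shows that it becomes estimable when the hidden states have finitely many digits, and determines how many digits are too many.

We draw $n$ independent states from an unknown, roughly uniform distribution on a known $d$-dimensional grid with about $n^a$ points, $a\ge1$. The input has dimension $p\le d$, is observed almost exactly, and is a $\beta$-smooth function of the state, with $\beta>d/p$. The output noise is centered and sub-Gaussian. Over input maps satisfying a generic non-resonance condition, the manifold can be estimated at a polynomial Hausdorff rate if $a<\beta p/d$. No estimator is uniformly consistent if $a>\beta p/d$. Below this threshold we find the minimax risk of the fitted values up to logarithms.

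For $p=d$ and a randomly tilted input map there is a second threshold. Recovery of every latent state, up to a symmetry and a common shift, can be guaranteed if and only if $a<\beta-1$. It then uses only the inputs, takes polynomial time, and reduces manifold regression to ordinary regression.

## 1 Introduction

In a noto relation, one input is compatible with several outputs. Lin and Lin (2026) model such a relation by
$$X_i=f(T_i),\qquad Y_i=g(T_i)+\varepsilon_i,$$
where the latent state $T_i$ is not observed. The target is the manifold traced by $(f,g)$, and predictions are its slices. Their theory concerns parametric curves with Gaussian noise. To obtain consistent estimation of the latent domain, they suppose that the latent states can be recovered uniformly. They leave open the nonparametric problem, higher dimensions, and the effect of the design of the latent states.

The main difficulty is that nothing in an observation seems to indicate its branch. With continuous states, the conditional law of $Y$ given $X$ is a mixture, and unspecified noise can imitate the spread between branches. The experiments of Lin and Lin, however, have two features that together remove this difficulty. The inputs are exact, and the latent states lie on a grid. Each branch therefore leaves a slowly distorted lattice in the input space, and the trailing digits of an input reveal which lattice it belongs to.

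This paper shows that these digits can be read even when $f$ is unknown and the grid is so fine that almost none of its points are sampled. Let the grid have about $n^a$ points, and put $\rho=\beta p/d$. Under the assumptions of Section 3.1, the results are as follows.

1. If $a<\rho$ and $f$ is non-resonant, the manifold can be estimated at a polynomial rate. For $s$-smooth $g$, the minimax risk of the fitted values is $n^{-2s/(2s+d)}+n^{a-\rho}$, up to logarithms.
2. If $a>\rho$, uniformly consistent estimation over the same class is impossible. Even known Gaussian noise allows no polynomial rate.
3. If $p=d$ and $f$ is randomly tilted, exact recovery of the states, up to a symmetry and a shift, can be guaranteed precisely when $a<\beta-1$.

The positive results allow folds and self-intersections, and they place no bound on the number of branches.

Several neighboring problems have been studied. Manifold estimation with Gaussian noise in all coordinates has logarithmic rates (Genovese et al., 2012). Shuffled regression starts from a list of the sampled covariates and typically assumes a linear or monotone link (Unnikrishnan et al., 2018; Rigollet and Weed, 2019; Durot and Mukherjee, 2024). Here the sampled states are not listed and the link is not injective. Pacholska et al. (2017) recover polynomials from samples at unknown locations that obey a parametric constraint. Closest in spirit is the use of a finite alphabet to identify a *linear* model with unknown design (Behr and Munk, 2022). In the present problem the map is nonparametric and the alphabet can be much larger than the sample. Our two thresholds resemble those for strong and perfect recovery of a planted matching between two observed point clouds (Kunisky and Niles-Weed, 2022), which are also governed by near collisions.

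Section 2 illustrates the mechanism. Section 3 gives the model, the estimators and the main theorems. Section 4 treats prediction, Section 5 discusses examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 An Illustrative Example

Table 1 of Lin and Lin (2026) lists 100 observations from a spiral, sorted by input and rounded to two decimals. Ignore the outputs and start from the inputs
$$6.94,\quad 8.09,\quad 8.90,\quad 9.35 .$$
Cubic extrapolation predicts $9.42$, which is in the table. Continue by moving to the nearest listed input and extrapolating again. The predictions $9.09$, $8.46$ and $7.53$ lead to the inputs $9.12$, $8.48$ and $7.51$. These are consecutive states on the outer arm, and the procedure has passed through a fold.

The next prediction is $6.22$. It is close to $6.23$, $6.28$ and $6.30$, and the correct continuation is $6.28$. This is a *collision*, and extrapolation alone does not resolve it.

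The latent states thus have a short description: a few starting values and a correction at each collision. The outputs can be used to choose among all short descriptions. The next section develops this idea for sparse random samples from a grid.

## 3 Manifold Regression Model

### 3.1 Problem Formulation

Let $I=[0,1]^d$ and $I^+=[-1,2]^d$. Write $|\cdot|$ for the maximum norm and $d_H$ for the Hausdorff distance. All cubes are axis-parallel. With $k=\lceil\beta\rceil$, the bound $\|f\|_\beta\le B$ means that on $I^+$ all derivatives of order less than $k$ are bounded by $B$, and those of order $k-1$ are $(\beta-k+1)$-Hölder with constant $B$.

Fix $1\le p\le d$, $\beta>d/p$, $s\ge1$ and $a\ge1$. Set
$$\rho=\beta p/d,\qquad m=\lceil n^{a/d}\rceil,\qquad G=\{0,1/m,\dots,1\}^d,\qquad N=\#G\asymp n^a .$$
The states $T_1,\dots,T_n$ are independent draws from an unknown distribution on $G$ whose masses lie between $1/(\lambda N)$ and $\lambda/N$. We observe $n$ *rows* $(X_i,Y_i)$ with
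$$|X_i-f(T_i)|\le n^{-\beta/d},\qquad Y_i=g(T_i)+\varepsilon_i .$$
The unknown maps $f:I^+\to\mathbb R^p$ and $g:I^+\to\mathbb R^r$ satisfy $\|f\|_\beta\le B$ and $\|g\|_s\le B$.

Given the maps, the states and the inputs, the errors are independent and satisfy $\mathbb E\exp\langle v,\varepsilon_i\rangle\le\exp(\sigma^2\|v\|_2^2/2)$ for all $v$. Their laws may depend on the states. The target is
$$\mathcal M=\{(f(t),g(t)):t\in I\}.$$
Estimators may use $G,\beta,s,B,\lambda,\sigma$. Constants $c,C>0$ depend only on fixed parameters, and all statements are for sufficiently large $n$.

A symmetry of $f$ can place two branches on the same lattice. To exclude this, let
$$\nu_f(\theta)=\#\{(t,t')\in G^2:\ t\ne t',\ |f(t)-f(t')|\le\theta\}.$$
Call $f$ *non-resonant* if
$$\nu_f(\theta)\le N^2\theta^p\log^3N\qquad\text{for all }\theta>0 .$$
Let $\mathcal C_n$ be the class of all the above models with non-resonant $f$.

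A *random tilt* of a map $f_0$ with $\|f_0\|_\beta\le B/2$ is
$$f(t)=f_0(t)+\kappa\Gamma t .$$
Here $\kappa>0$ is any sufficiently small constant. The matrix $\Gamma$ has independent entries, uniform on $[-1,1]$, and is independent of the states.

**Lemma 1.** *For every $f_0$, its random tilt is non-resonant with probability at least $1-C/\log N$.*

Non-resonance is therefore generic, in the spirit of prevalence (Hunt et al., 1992).

### 3.2 A Decoder for the Latent States

Put
$$w=\lfloor n^{1/d}/\log^2n\rfloor^{-1},\qquad \delta=w^\beta .$$
Partition $I$ into cubic *blocks* $Q_1,Q_2,\dots$ of side $w$, ordered so that consecutive blocks share a face. Set $Q_0=Q_1$. Divide each block into $L^d$ equal sub-blocks. The constant $L$ and the constant $A$ below are fixed in Appendix A.3. Unless stated otherwise, polynomials have degree less than $k$.

**Algorithm 1 (decoder).**

*Input:* $X_1,\dots,X_n$ and a *hint*, which assigns labels $u_i\in G$ to some of the rows.

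For $j=1,2,\dots$:

1. Choose a polynomial map $P$ minimizing $\max|X_i-P(u_i)|$ over the rows with labels in $Q_{j-1}$.
2. For each unlabeled row $i$, look for $t\in G\cap Q_j$ with $|X_i-P(t)|\le A\delta$. If there is one, set $u_i=t$.

*Output:* the labels $u_1,\dots,u_n$. All choices follow a fixed rule, and rows that remain unlabeled receive the label $0$.

Say that row $i$ *collides* if $|f(T_i)-f(t)|\le2A\delta$ for some $t\in G\setminus\{T_i\}$.

**Proposition 1.** *Suppose that every sub-block contains a latent state. Suppose that the hint is correct, and that it covers every colliding row and one row from each sub-block of $Q_1$. Then Algorithm 1 returns $u_i=T_i$ for all $i$.*

Proposition 1 gives a compression scheme, an idea from learning theory (Floyd and Warmuth, 1995). It leads to the following estimator. Let $\mathcal U$ be the set of labelings produced by hints with at most
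$$H=\big\lceil L^d+2\lambda nN(2A\delta)^p\log^3N+\log n\big\rceil$$
entries. Let $\mathcal N$ be a smallest $n^{-s/(2s+d)}$-net, in the uniform norm, of the ball $\{\|g\|_s\le B\}$. Minimize
$$\sum_i\|Y_i-\gamma(u_i)\|_2^2\qquad\text{over }u\in\mathcal U,\ \gamma\in\mathcal N,$$
and call the resulting fitted values $\hat Y_i$.

### 3.3 The Threshold for Estimating the Manifold

For any fitted values, let $\mathcal L_n=n^{-1}\sum_i\|\hat Y_i-g(T_i)\|_2^2$.

**Theorem 1.** *Let $a<\rho$.*

*(i) Uniformly over $\mathcal C_n$, with probability at least $1-C/n$, the estimator above satisfies*
$$\mathcal L_n\le v_n:=C\big\{n^{-2s/(2s+d)}+n^{a-\rho}\log^Cn\big\},$$
*and a set $\hat{\mathcal M}$ computed from it satisfies*
$$\mathcal M\subset\hat{\mathcal M},\qquad d_H(\hat{\mathcal M},\mathcal M)\le Cv_n^{1/(d+2)} .$$

*(ii) Every estimator satisfies*
$$\sup_{\mathcal C_n}\mathbb E\mathcal L_n\ge c\big\{n^{-2s/(2s+d)}+n^{a-\rho}\big\}.$$
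*This holds even with uniform states, exact inputs and known Gaussian noise.*

The first term is the risk of regression on observed states. The second is the whole cost of hiding them, and it corresponds to the fraction of colliding rows. The next theorem shows that the condition $a<\rho$ is also sharp for the manifold itself.

**Theorem 2.** *Let $a>\rho$. Every estimator $\hat{\mathcal M}$ satisfies*
$$\sup_{\mathcal C_n}\mathbb P\{d_H(\hat{\mathcal M},\mathcal M)\ge c\}\ge\tfrac12-o(1).$$
*If the noise is known to be $N(0,\sigma^2I_r)$, the same bound holds with $n^{-\epsilon}$ in place of $c$, for every $\epsilon>0$. Both statements hold with uniform states and exact inputs.*

### 3.4 The Threshold for Exact Recovery

Reflections and permutations of the latent coordinates do not change the manifold. A sparse sample may also miss the faces of $I$. We therefore say that labels $u_1,\dots,u_n\in G$ achieve *exact recovery* if
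$$u_i=\Lambda(T_i)+v\qquad\text{for all }i,$$
where $\Lambda$ is a symmetry of $I$ and $|v|\le(\log n)/n$.

Call a labeling *coherent* if it has two properties:

- Every sub-block contains a label.
- For each pair of consecutive blocks, some polynomial map $P$ with coefficients bounded by $A$ satisfies $|X_i-P(u_i)|\le A\delta$ for all rows labeled in either block.

Coherence can be checked by linear programming. The recovery procedure runs Algorithm 1 on every hint with $L^d$ entries and returns the first coherent labeling. Its running time is polynomial in $n$, with an exponent depending on $a,d,\beta$.

**Theorem 3.** *Let $f$ be a random tilt of $f_0$. Probabilities refer to both the tilt and the sample.*

*(i) If $p=d$ and $a<\beta-1$, the procedure achieves exact recovery with probability tending to one, uniformly over $f_0$, the state distribution and the input errors.*

*(ii) If $p\le d$ and $a\ge\rho-1$, every procedure fails to achieve exact recovery with probability at least $c$ for some $f_0$ and $g$. This holds with uniform states, exact inputs and Gaussian noise, even if the procedure uses the outputs.*

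The main work in (i) is to exclude false labelings. A false labeling could use states and an input map unrelated to the true ones. The proof shows that a polynomial which explains many sampled inputs must also explain a positive fraction of the nearby grid points, sampled or not. This forces the change of coordinates between the labels and the true states to be affine.

Theorems 1(i) and 3(i) also hold, with $a=1$, when every grid point is used exactly once in random order. This is the design in the case studies of Lin and Lin (2026).

## 4 Manifold Prediction

The prediction set at $x$ is $\mathcal F(x)=\{g(t):t\in I,\ f(t)=x\}$. Since $\hat{\mathcal M}\supset\mathcal M$ in Theorem 1, the slices of $\hat{\mathcal M}$ are simultaneous confidence sets for all forward and inverse predictions. Exact recovery gives sharper bounds. Let $r_n=(\log n/n)^{s/(2s+d)}$.

**Corollary 1.** *Under the conditions of Theorem 3(i), there are estimators $\hat f,\hat g$, computable in polynomial time, such that with probability tending to one*
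$$d_H\{(\hat f,\hat g)(I),\mathcal M\}\le C(r_n+\delta).$$
*Suppose that $f(t)=x$ has solutions in $I$, all interior and with invertible Jacobian. For a suitable constant $C_0$, put $\hat{\mathcal F}(x)=\{\hat g(u):u\in I,\ |\hat f(u)-x|\le C_0\delta\}$. On the same event, for $n\ge n_0(f,x)$,*
$$d_H\{\hat{\mathcal F}(x),\mathcal F(x)\}\le C_{f,x}(r_n+\delta).$$

If $\beta\ge s$, then $\delta=o(r_n)$. The remaining rate $r_n$ is the optimal uniform rate for regression with *observed* covariates (Stone, 1982).

## 5 Case Studies

**Analytic curves.** The spiral, hysteresis loop, trochoid and Lissajous curve of Lin and Lin (2026) have analytic input maps, so $\beta$ can be taken as large as desired. After a random tilt, Theorem 3(i) applies to each of them for every fixed $a$, provided the inputs have the required precision. Their parametric forms need not be known.

**A resonant loop.** Let $f(t)=\cos2\pi t$, let the states be uniform, and let $Y=\pm1$ have conditional mean $g(T)$. The choices $g=0$ and $g(t)=\frac12\sin2\pi t$ give the same law of $(X,Y)$, although one manifold is a segment and the other is a loop. This holds both for continuous states and on $G$. Some condition such as non-resonance is therefore necessary.

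**A redundant mechanism.** A planar arm with three joints has $d=3$ and $p=2$. A typical reachable position corresponds to a continuum of configurations. For a non-resonant input map, Theorem 1 gives a polynomial rate whenever $a<2\beta/3$.

## 6 Conclusion

The resolution of the latent states decides whether nonparametric manifold regression is possible over non-resonant maps. The transition for estimation occurs at about $n^{\beta p/d}$ possible states. For randomly tilted maps with $p=d$, the transition for exact recovery occurs at about $n^{\beta-1}$ states.

The results require a known grid and very accurate inputs. The estimator in Theorem 1 is not computationally efficient in general, and the polynomial in Theorem 3 has a large degree. Three questions remain open: the boundary case $a=\rho$, the optimal Hausdorff rate between the two thresholds, and whether $a<\rho-1$ suffices for exact recovery when $p<d$.

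## Appendix A: Technical Proofs

We use three elementary facts. First, if a matrix $\Gamma$ has $p$ rows and independent entries uniform on $[-1,1]$, then for $v\neq0$ and any $x$,
$$\mathbb P(|\Gamma v-x|\le\theta)\le(\theta/|v|)^p,\qquad\text{and}\qquad\sum_{z\in\mathbb Z^d,\ 0<|z|\le3m}(m/|z|)^p\le CN\log N. \tag{1}$$
Second, a binomial variable $W$ with mean at most $\mu$ has $\mathbb Ee^W\le e^{2\mu}$, so
$$\mathbb P(W\ge2\mu+x)\le e^{-x}. \tag{2}$$
Third, let $\mathcal E$ be the event that every cube in $I$ of side $\ell\ge w/L$ contains between $cn\ell^d$ and $Cn\ell^d$ latent states. Such cubes cut out at most $N^2$ subsets of $G$, and $n\ell^d\ge c\log^2n$. Chernoff's bounds give $\mathbb P(\mathcal E)\ge1-C/n$.

### A.1 Proof of Lemma 1

By (1), for every $\theta>0$,
$$\mathbb E\nu_f(\theta)\le CN^2\theta^p\log N. \tag{3}$$
Apply Markov's inequality at the $O(\log N)$ dyadic values $\theta\in[N^{-3},1]$. With probability at least $1-C/\log N$, the bound $\nu_f(\theta)\le2^{-p}N^2\theta^p\log^3N$ holds at all of them. At the smallest value this bound is below one, so the count is zero. Monotonicity gives non-resonance for $\theta\le1$, and the case $\theta>1$ is trivial. The same argument applies to any random map satisfying (3). ∎

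### A.2 Two Lemmas on Polynomials

Write $3Q$ for the cube concentric with $Q$ and three times as wide.

**Lemma 2.** *For each $\alpha\in(0,1]$ there are $\eta,C>0$ with the following property. Let $S$ be a finite subset of a cube $Q$ of side $\ell$, and suppose that the $\eta\ell$-neighborhood of $S$ covers at least a fraction $\alpha$ of $Q$. Then $\sup_{3Q}|P|\le C\max_S|P|$ for every polynomial $P$.*

*Proof.* The Remez inequality (Brudnyi and Ganzburg, 1973) states that $\sup_Q|P|\le C_{\alpha,d,k}\sup_E|P|$ whenever $E\subset Q$ has relative volume at least $\alpha$. Take $E$ to be the covered part of $Q$. By equivalence of norms,
$$\sup_E|P|\le\max_S|P|+C_{d,k}\,\eta\sup_Q|P|,\qquad \sup_{3Q}|P|\le C_{d,k}\sup_Q|P|.$$
Choose $\eta$ small enough to absorb the second term in the first inequality. ∎

The next lemma is a variant of Vinogradov's lemma on polynomials that are often close to integers; compare Green and Tao (2012).

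**Lemma 3.** *For each $\alpha\in(0,1]$ there are an integer $q$ and constants $\epsilon_0,R_0,C$ with the following property. Let $\psi$ be a real polynomial on a cube $Q$ of side $R\ge R_0$, whose gradient varies by at most $\epsilon_0$ on $Q$. Suppose that $\psi$ is within $\epsilon\le\epsilon_0$ of an integer at each point of a set $S\subset Q\cap\mathbb Z^d$ with $\#S\ge\alpha R^d$. Then, on $Q$, $\psi$ is within $C\epsilon$ of an affine function with coefficients in $q^{-1}\mathbb Z$.*

*Proof.* Put $J=\lceil2\cdot3^d/\alpha\rceil$ and $q=J!$. Fix a coordinate vector $e_b$. We begin with two observations.

(a) For every integer $1\le\ell_0\le R/J$ there is $\ell\in\{\ell_0,2\ell_0,\dots,J\ell_0\}$ such that at least $R^d/J^2$ points $z$ satisfy $z,z+\ell e_b\in S$. Indeed, the translates $S+j\ell_0e_b$, $1\le j\le J$, have total size at least $2\cdot3^dR^d$. Their union has size at most $3^dR^d$, so two of them have the required intersection.

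(b) Let $\varphi$ be a polynomial and $0<\ell\le R$. If $|\varphi(z+\ell e_b)-\varphi(z)|\le\zeta$ at $R^d/J^2$ or more lattice points of $Q$, then $\ell\sup_Q|\partial_b\varphi|\le C\zeta$. Indeed, Lemma 2 bounds the difference by $C\zeta$ on all of $Q$. The difference equals $\ell\,\mathcal T\partial_b\varphi$, where $\mathcal TP=\int_0^1P(\cdot+y\ell e_b)\,dy$. On polynomials with the uniform norm on $Q$, the operator $\mathcal T-\mathrm{id}$ is nilpotent and uniformly bounded. Hence $\mathcal T^{-1}$ is uniformly bounded.

Apply (a) with $\ell_0=1$. At the points obtained, $\psi(z+\ell e_b)-\psi(z)$ is within $2\epsilon$ of an integer and varies by at most $J\epsilon_0$. For small $\epsilon_0$, the integer is therefore the same at all these points. Call it $a_b$. By (b), applied to $\psi-a_bz_b/\ell$, we have $|\partial_b\psi-a_b/\ell|\le C\epsilon$ on $Q$.

Doing this for every $b$ gives a linear function $\psi_0$ with coefficients in $q^{-1}\mathbb Z$ such that $\varphi=q(\psi-\psi_0)$ satisfies $|\nabla\varphi|\le C\epsilon$. On $S$, $\varphi$ is within $q\epsilon$ of an integer.

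Let $\gamma=\sup_Q|\partial_b\varphi|$, and apply (a) again with
$$\ell_0=\big\lfloor\min\{R,1/(4\gamma)\}/J\big\rfloor\ge1 .$$
At the points obtained, $\varphi(z+\ell e_b)-\varphi(z)$ has modulus at most $1/4$ and is within $2q\epsilon$ of an integer. Its modulus is thus at most $2q\epsilon$. By (b), $\min\{R\gamma,1/4\}\le C\epsilon$, so $R\gamma\le C\epsilon$ when $\epsilon_0$ is small. This holds for every $b$. Hence $\varphi$ is within $C\epsilon$ of a single integer on $Q$. ∎

### A.3 Proof of Proposition 1

Take $L=\lceil1/\eta\rceil$, with $\eta$ from Lemma 2 for $\alpha=1$. Suppose that before step $j$ all labels are correct and every sub-block of $Q_{j-1}$ contains one. This holds for $j=1$.

A Taylor polynomial of $f$ has error at most $C\delta$ on $3Q_{j-1}$. The fitted polynomial $P$ therefore has residuals at most $C\delta$. Lemma 2, applied to the difference of the two polynomials, gives
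$$\sup_{Q_j}|P-f|\le(A-1)\delta$$
for a constant $A$. We take $A$ large enough that Taylor polynomials also make the true labeling coherent.

An unlabeled row with $T_i\in Q_j$ passes the test at $t=T_i$. An unlabeled row that passes the test at any $t$ has $|f(T_i)-f(t)|\le2A\delta$. Since that row does not collide, $t=T_i$. After step $j$, all labels are thus correct and all rows with states in $Q_j$ are labeled. This completes the induction. ∎

### A.4 Proof of Theorem 1(i)

By non-resonance, a row collides with probability at most $\lambda N(2A\delta)^p\log^3N$. By (2), the event $\mathcal E$ and Proposition 1, the true labeling belongs to $\mathcal U$ with probability at least $1-C/n$.

Condition on the states and inputs. The set $\mathcal V=\{(\gamma(u_i))_{i\le n}:u\in\mathcal U,\ \gamma\in\mathcal N\}$ is then fixed. The Hölder ball has $\epsilon$-entropy at most $C\epsilon^{-d/s}$ in the uniform norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Therefore
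$$\log\#\mathcal V\le H\log(nN+1)+Cn^{d/(2s+d)}.$$
Let $\mu=(g(T_i))_{i\le n}$. Some $y_0\in\mathcal V$ has $\|y_0-\mu\|_2^2\le Cn^{d/(2s+d)}$. With probability at least $1-1/n$,
$$\langle\varepsilon,y-y_0\rangle\le\zeta\|y-y_0\|_2\quad\text{for all }y\in\mathcal V,\qquad\text{where }\zeta^2=2\sigma^2\log(n\,\#\mathcal V).$$
The least squares property then gives
$$\|\hat Y-\mu\|_2^2-\|y_0-\mu\|_2^2\le2\zeta\big(\|\hat Y-\mu\|_2+\|y_0-\mu\|_2\big).$$
Hence $\|\hat Y-\mu\|_2\le\|y_0-\mu\|_2+2\zeta$, which proves $\mathcal L_n\le v_n$.

Now put $b=C_1v_n^{1/(d+2)}$, so that $w\ll b\ll1$. Both maps are Lipschitz. On $\mathcal E$, every point of $\mathcal M$ is therefore within $b$ of at least $c_1nb^d$ of the points $(f(T_i),g(T_i))$. At most $nv_n/b^2=nb^d/C_1^{d+2}$ fitted points $(X_i,\hat Y_i)$ are farther than $b$ from their targets. Choose $C_1$ so that this number is less than $c_1nb^d/2$.

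Define $\hat{\mathcal M}$ as the set of points having at least $c_1nb^d/2$ fitted points within distance $2b$. It contains $\mathcal M$, and each of its points is within $3b$ of $\mathcal M$. ∎

### A.5 Proofs of Theorems 1(ii) and 3(ii)

The lower bounds use a random perturbation at a fine scale. Let $\phi\ge0$ be smooth and supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\phi(\cdot-z)=1$. For $\omega\le1$ and $\theta\le\omega^\beta$, put
$$Z(t)=\theta\sum_zZ_z\,\phi(t/\omega-z),$$
where the $Z_z$ are independent and uniform on $[-2,2]^p$. This field has the following properties.

- $\|Z\|_\beta\le C$.
- Its law is invariant under translations in $\omega\mathbb Z^d$, and its restrictions to sets more than $2\omega$ apart are independent.
- The density of $Z(t)$ is at most $C\theta^{-p}$ everywhere and at least $c\theta^{-p}$ on $[-\theta,\theta]^p$.

For the last property, at most $2^d$ weights are nonzero at $t$, so one of them is at least $2^{-d}$. This gives the upper bound. Each coordinate of $Z(t)$ has a symmetric unimodal density and lies in $[\theta,2\theta]$ with probability at least $4^{-2^d}$. This gives the lower bound.

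Let $I_1=[0,\frac14]^d$ and $I_2=[\frac34,1]^d$. Fix a smooth function $\chi$ equal to $1$ on $I_1$ and $0$ on $I_2$. Take $g=\kappa\chi e_1$, uniform states, exact inputs and Gaussian noise.

**Lemma 4.** *Suppose that $\theta\le n^{-\beta/d}$, $nN\theta^p\ge1$ and $N\theta^p\log N\to0$. There is a prior on $f_0$ for which the following holds after a random tilt. Any rule that assigns the rows with states in $I_1\cup I_2$ to these two cubes makes at least $cnN\theta^p$ errors with probability at least $c$. This remains true if the states of all other rows are revealed.*

*Proof.* Take $\omega=n^{-1/d}$ and $f=\kappa(\bar f+Z)$, where
$$\bar f(t)=\Gamma t+\chi(t)(\xi+\Gamma_1t)+\{1-\chi(t)\}\Gamma_2t .$$
Here $\Gamma$ is the tilt, $\Gamma_1$ and $\Gamma_2$ are copies of it, $\xi$ is uniform on $[-4d,4d]^p$, and all these are independent. For small $\kappa$, the map $f_0=f-\kappa\Gamma t$ satisfies $\|f_0\|_\beta\le B/2$.

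Call a pair of grid points $(t,t')\in I_1\times I_2$ a *tie* if $|\bar f(t)-\bar f(t')|\le\theta$. Let $M$ be the number of ties. Given the three matrices, each pair is a tie with probability $(\theta/4d)^p$. Thus $\mathbb EM\asymp N^2\theta^p\ge1$.

If $(t,t')$ and $(v,v')$ are distinct ties, then
$$|(\Gamma+\Gamma_1)(t-v)-(\Gamma+\Gamma_2)(t'-v')|\le2\theta .$$
This event does not involve $\xi$. By (1), its probability is at most $(2\theta/\max\{|t-v|,|t'-v'|\})^p$. Since $p<2d$, summation gives $\mathbb EM(M-1)\le C(\mathbb EM)^2$. By the Paley–Zygmund inequality, $M\ge cN^2\theta^p$ with probability at least $c$.

Two ties can share an endpoint only if $|(\Gamma+\Gamma_j)z/m|\le2\theta$ for some $j$ and some integer vector with $0<|z|\le m$. By (1), this has probability $O(N\theta^p\log N)=o(1)$. We now condition on an $\bar f$ whose ties are disjoint and number at least $cN^2\theta^p$.

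For each row, reveal the tie containing its state if there is one, and otherwise reveal the state. Call a row *ambiguous* if its revealed set is a tie and no other row's revealed set comes within $2\omega$ of it. A given other row comes that close with probability at most $C/n$. The number $W$ of ambiguous rows therefore has $\mathbb EW\ge cnM/N$. Also, $W$ is at most the number of rows in ties, which is binomial with mean $2nM/N\ge c$. Another application of the Paley–Zygmund inequality gives $W\ge cnN\theta^p$ with probability at least $c$.

Given the revealed sets, an ambiguous row is independent of the other rows, and its state is uniform on its tie. Its two possible input laws have overlap at least $c$, by the lower bound on the density of $Z$. The same is true of its two Gaussian output laws. Each ambiguous row is thus misclassified with probability at least $c$. The number of errors among these rows is at most $W$ and has mean at least $cW$. It is therefore at least $cW/2$ with probability at least $c/2$. ∎

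For Theorem 3(ii), take $\theta=(nN)^{-1/p}$. This is at most $n^{-\beta/d}$ because $a\ge\rho-1$. With probability tending to one, the states outside $I_1\cup I_2$ affinely span $\mathbb R^d$. Once revealed, they determine the symmetry and shift in any exact recovery. Exact recovery would then give a classification without errors, so Lemma 4 proves the claim.

For Theorem 1(ii), first reveal all states. On $\mathcal E$, each cube of side $\ell=n^{-1/(2s+d)}$ contains of order $n\ell^d$ states. The usual application of Assouad's lemma to bumps of width $\ell$ and height $c\ell^s$ gives the bound $cn^{-2s/(2s+d)}$ (Tsybakov, 2009, Chapter 2). This term dominates if $a<\rho-1$.

If $\rho-1\le a<\rho$, apply Lemma 4 with $\theta=n^{-\beta/d}$. Classify each row according to whether the first coordinate of its fitted value exceeds $\kappa/2$. Each error contributes at least $\kappa^2/4$ to $n\mathcal L_n$. Hence $\mathcal L_n\ge cn^{a-\rho}$ with probability at least $c$. By Lemma 1, discarding the resonant maps changes this probability by $o(1)$. ∎

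### A.6 Proof of Theorem 2

The construction makes several branches locally exchangeable. It then matches their moments, as in lower bounds for finite mixtures (Wu and Yang, 2020).

*The input map.* Choose $1<b<a/\rho$, an integer $J$ with $J(b-1)>1$, and any integer $K>J$. Constants may depend on $K$. Put $\ell=\lfloor m/K\rfloor/m$. Choose $\omega\asymp n^{-b/d}$ such that $\ell/\omega$ is an integer, and let $Z$ have scale $\omega$ and amplitude $\theta_0=\omega^\beta$. Then $N\theta_0^p\ge1$ and $m\omega\to\infty$. Define
$$\Phi(t)=\big(\cos(2\pi t_1/\ell),\ \sin(2\pi t_1/\ell),\ t_2,\dots,t_d\big),\qquad f=c_0(\Gamma\Phi+Z).$$
Here $\Gamma$ is a $p\times(d+1)$ matrix as in (1), and $c_0$ is small enough that $\|f\|_\beta\le B$.

We have $|\Phi(t)-\Phi(t')|\ge c\operatorname{dist}(t-t',\ell\mathbb Ze_1)$. By (1), the pairs with $t-t'\notin\ell\mathbb Ze_1$ contribute at most $CN^2\theta^p\log N$ to $\mathbb E\nu_f(\theta)$. There are at most $CN$ other pairs. For each of them $Z(t)$ and $Z(t')$ are independent, so the pair contributes at most $C(\theta/\theta_0)^p\le CN\theta^p$. Thus (3) holds, and $f$ is non-resonant with probability $1-o(1)$.

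*The output maps.* Let $\varphi\ge0$ be smooth, supported in $[\frac13,\frac23]$, and of maximum $1$. For $v\in[-1,1]^K$ and small $h>0$, put
$$g_v(t)=h\sum_{j=0}^{K-1}v_j\,\varphi(t_1/\ell-j)\,e_1 .$$
Compare $v_j=\cos(2\pi j/K)$ with $v'_j=\cos\{(2j+1)\pi/K\}$. Their power sums agree up to order $K-1$, because the sum of a trigonometric polynomial of degree less than $K$ over $K$ equally spaced angles does not depend on the phase. Consequently, every symmetric polynomial of degree less than $K$ takes the same value at $v$ and $v'$.

The largest first output coordinates on the two manifolds differ by $h\{1-\cos(\pi/K)\}$, whatever their input maps are.

*Comparison of the data laws.* For a state whose first coordinate is below $K\ell$, write $T_i=S_i+j_i\ell e_1$, with the first coordinate of $S_i$ in $[0,\ell)$. Call $S_i$ its position and $j_i$ its sheet. Given the positions, the sheets are independent and uniform on $\{0,\dots,K-1\}$.

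Join two rows if their positions are within $2\omega$. The probability that some connected component has more than $J$ rows is at most
$$Cn^{J+1}\omega^{dJ}\le Cn^{1-J(b-1)}\to0 .$$
Assume that this does not happen. Call a component *active* if it contains a position with first coordinate in $[\ell/3,2\ell/3]$. All positions in an active component then have first coordinate in $[\ell/4,3\ell/4]$.

Reveal $\Gamma$, all positions, and the states of all rows outside active components. The active components are now independent of one another and of the remaining data, since they involve disjoint sets of coefficients $Z_z$. The law of the remaining data does not depend on $v$.

Within an active component, the sheets induce a partition of the rows. The conditional law of the inputs depends on the sheets only through this partition. This is because $\Phi$ is periodic and the restrictions of $Z$ to the middle halves of different sheets are independent copies of one field. It therefore suffices to compare the joint laws of the partition and the outputs. These laws are symmetric in the coordinates of $v$.

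First let $Y_i=\pm\sigma e_1$ have conditional mean $g_v(T_i)$, with $h$ a small constant. This noise is admissible by Hoeffding's lemma. The probability of each partition and sign pattern is a symmetric polynomial in $v$ of degree at most $J<K$. It is the same under $v$ and $v'$.

For Gaussian noise, expand the joint density in powers of $h$. The coefficients of order less than $K$ are symmetric polynomials in $v$ of degree less than $K$. The remainder has $L^1$ norm $O(h^K)$. With $h=n^{-2/K}$, the total over all components is $O(nh^K)=o(1)$.

In both cases the two data laws, averaged over $f$, have total variation distance $o(1)$. An estimator with Hausdorff error below $h\{1-\cos(\pi/K)\}/2$ would distinguish them. Under one of the two laws, the error is therefore at least this large with probability $\frac12-o(1)$ or more. Discarding resonant maps costs $o(1)$. In the Gaussian case, take $K>2/\epsilon$. ∎

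### A.7 Proof of Theorem 3(i)

Here $p=d$ and $\beta>a+1\ge2$. In particular, $m\delta\to0$ and $mw\to\infty$. Fix a large number $K$. We show that the failure probability is at most $C_*/K+o(1)$, where $C_*$ does not depend on $K$. Other constants may depend on $K$. The procedure does not use $K$, so this proves the theorem.

*Step 1: events of high probability.* Call row $i$ *regular* if $Df(T_i)$ is invertible and $\|Df(T_i)^{-1}\|\le K$. The Euclidean norm of a row of the inverse is the reciprocal of the distance from the corresponding column of $Df(T_i)$ to the span of the other columns. Because of the tilt, this distance is below $x$ with probability $O(x)$. By Markov's inequality, at least half of the rows are regular, except with probability $C_*/K$.

Cover $I$ by a bounded number of cubes $V$ of side $c_2/K$, where $c_2$ is small. Fix a $\delta$-net, in the uniform norm on $I$, of the polynomial maps with coefficients bounded by $A$. It can be taken to have at most $n^C$ elements. For a net element $P$, a block $Q$ and a cube $V$, put
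$$S(P,Q,V)=\{t\in G\cap V:\ \operatorname{dist}(f(t),P(G\cap Q))\le(A+2)\delta\}.$$
Given $\Gamma$, these sets are not random. By (2) and a union bound, with probability tending to one they all satisfy
$$\#\{i:T_i\in S\}\le2\lambda n\,\#S/N+\log^{3/2}n. \tag{4}$$

Let $q$ be the integer obtained in Step 2, which depends only on $K$ and the fixed parameters. By (1), with $qm$ in place of $m$,
$$|f(T_i)-f(t)|>\delta\log n\quad\text{for all }i\text{ and all }t\in(qm)^{-1}\mathbb Z^d\cap I^+,\ t\ne T_i, \tag{5}$$
except with probability at most $CnN\delta^d\log^{d+1}n\le n^{1+a-\beta}\log^Cn=o(1)$.

Assume these events and $\mathcal E$. By (5), no row collides. By Proposition 1, one of the hints yields the true labeling, which is coherent. It remains to show that *every* coherent labeling $u$ achieves exact recovery.

*Step 2: the labeling is affine on one block.* By the pigeonhole principle, there are a block $Q$ and a cube $V$ such that at least $cnw^d$ regular rows have $u_i\in Q$ and $T_i\in V$. By coherence, some net element $P$ satisfies
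$$|f(T_i)-P(u_i)|\le(A+2)\delta\qquad\text{whenever }u_i\in Q. \tag{6}$$
The states of these regular rows lie in $S=S(P,Q,V)$. Since $nw^d\ge\log^2n$, inequality (4) gives
$$\#S\ge c(mw)^d .$$

Let $t_0$ be one of these states. For small $c_2$, we have $\|Df(t)-Df(t_0)\|\le1/(2K)$ on the cube $\{|t-t_0|\le c_2/K\}$, which contains $V$. On this cube $f$ is bi-Lipschitz. Its inverse is defined on a ball of fixed radius around $f(t_0)$ and has bounded $C^\beta$ norm there. The set $P(Q)$ is within $Cw$ of $f(t_0)$. Hence $\Psi=f^{-1}\circ P$ is defined on $Q$ and has bounded $C^\beta$ norm.

Every $t\in S$ is within $C\delta$ of $\Psi(u)$ for some $u\in G\cap Q$. Distinct points $t$ give distinct points $u$, because $m\delta\to0$. Let $\tilde\Psi$ be a Taylor polynomial of $\Psi$, so that $|\tilde\Psi-\Psi|\le C\delta$ on $Q$. Consider
$$\psi(z)=m\tilde\Psi(z/m)\qquad\text{on the cube }mQ\text{ of side }R=mw .$$
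Its gradient varies by at most $Cw$. At $cR^d$ or more lattice points, it is within $Cm\delta$ of $\mathbb Z^d$.

Apply Lemma 3 to each coordinate of $\psi$. This gives an integer $q$ and an affine map $\Theta$ with
$$\sup_Q|\Psi-\Theta|\le C\delta,\qquad\Theta(m^{-1}\mathbb Z^d)\subset(qm)^{-1}\mathbb Z^d .$$
The linear part of $\Theta$ is bounded, because $\Psi$ is Lipschitz and $\delta\le w$. By (6), $|f(T_i)-f(\Theta u_i)|\le C\delta$ whenever $u_i\in Q$. By (5), $T_i=\Theta u_i$ for all these rows.

*Step 3: propagation.* Suppose that $T_i=\Theta u_i$ for all labels in a block $Q'$. Let $Q''$ precede or follow $Q'$, and let $P'$ be the polynomial supplied by coherence for this pair. The set $\Theta(3Q')$ is within $Cw$ of a latent state, so it lies in $I^+$. On $3Q'$, the map $f\circ\Theta$ is within $C\delta$ of a polynomial.

The maps $P'$ and $f\circ\Theta$ differ by at most $C\delta$ at the labels in $Q'$, and these labels meet every sub-block. By Lemma 2, the maps differ by at most $C\delta$ on $Q''$. Inequality (5) now gives $T_i=\Theta u_i$ for all labels in $Q''$. Each step starts from an exact identity, so the constants do not accumulate. Thus $T_i=\Theta u_i$ for every row.

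*Step 4: identification of $\Theta$.* The states affinely span $\mathbb R^d$, so $\Theta$ is invertible. Let $D$ be the linear part of $\Theta^{-1}$. The linear part of $\Theta$ belongs to a fixed finite set of rational matrices. Hence $q'D$ is an integer matrix for some fixed integer $q'$.

With probability tending to one, the vectors $mT_i$ meet every residue class modulo $q'$. For each $b$, choose rows with $m(T_i-T_j)\equiv e_b\pmod{q'}$. Since $Dm(T_i-T_j)=m(u_i-u_j)$ is an integer vector, so is $De_b$.

On $\mathcal E$ there are states within $w$ of every corner of $I$, while all labels lie in $I$. Each row of $D$ therefore has $\ell^1$ norm at most $1/(1-2w)<2$. An invertible integer matrix with this property is a signed permutation matrix. Thus $u_i=\Lambda(T_i)+v$ for a symmetry $\Lambda$ of $I$. With probability tending to one, there is a state within $(\log n)/n$ of each face of $I$. This gives $|v|\le(\log n)/n$. ∎

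If every grid point is used once, the event $\mathcal E$, inequality (4), the events in Step 4 and the collision count in A.4 hold deterministically. The remaining probability bounds on the states use only first moments. This proves the remark after Theorem 3.

### A.8 Proof of Corollary 1

Work on $\mathcal E$ and the event of exact recovery. Put $\tilde f(u)=f(\Lambda^{-1}(u-v))$, and define $\tilde g$ in the same way. Then $Y_i=\tilde g(u_i)+\varepsilon_i$, and the labels depend only on the inputs. Moreover,
$$d_H\{(\tilde f,\tilde g)(I),\mathcal M\}\le C(\log n)/n .$$
On each block, let $\hat f$ be a polynomial from the coherence check. Lemma 2 gives $\sup_I|\hat f-\tilde f|\le C_0\delta$.

Partition $I$ into cubes of side $\ell\asymp(\log n/n)^{1/(2s+d)}$. On each cube $Q$, let $\hat g$ be the least squares polynomial of degree less than $\lceil s\rceil$. A polynomial $P$ of this degree has at least half its maximal modulus on some subcube of side $c\ell$. Since $\ell\gg w\gg|v|$, the event $\mathcal E$ gives
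$$\sum_{u_i\in Q}P(u_i)^2\ge cn\ell^d\sup_Q|P|^2 .$$
The least squares weights at every point of $Q$ consequently have $\ell^2$ norm at most $C(n\ell^d)^{-1/2}$ and $\ell^1$ norm at most $C$. The bias is at most $C\ell^s$. A sub-Gaussian union bound over the coefficients in all cubes bounds the stochastic error by $C\{\log n/(n\ell^d)\}^{1/2}$, with probability at least $1-1/n$. Hence $\sup_I|\hat g-\tilde g|\le Cr_n$, which proves the first claim.

For the second claim, the inverse function theorem and compactness give
$$\operatorname{dist}\{t,\ f^{-1}(x)\cap I\}\le C_{f,x}|f(t)-x|$$
on a neighborhood of $I$. For large $n$, each solution $t$ gives a point $u=\Lambda(t)+v\in I$ with $|\hat f(u)-x|\le C_0\delta$. Conversely, every $u\in I$ satisfying this inequality is within $2C_0C_{f,x}\delta$ of such a point. The claim follows from the bound on $\hat g-\tilde g$ and the Lipschitz continuity of $g$. ∎
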